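# Acceptability graphs that guarantee individual-based stability in roommate games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a roommate game has an individually stable matching is NP-complete. We ask when such a matching can be promised knowing only who finds whom acceptable. We prove that one exists for all rankings if and only if the matching number $\nu$ of the graph of mutually acceptable pairs equals its fractional matching number $\nu_f$. These are exactly the graphs whose cooperative matching game with transferable utility has a non-empty core. More generally, under the worst rankings, the least possible number of unmatched players who attract a deviation is exactly $2\nu_f-2\nu$. We give a corresponding formula for Nash stability and extend the characterization for individual stability to capacities and matroid constraints. We also show that a game with an individually stable matching has one of maximum cardinality, and we determine the graphs on which individual deviations can reach stability from every matching. Rankings may contain ties, but acceptable partners are strictly preferred to being alone.

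## 1 Introduction

In a roommate game, players form pairs according to their preferences over partners. A marriage game is the two-sided special case [15]. The classical solution concept is the core, in which no two players prefer each other to their partners. Aziz [3] studied these games under the single-player concepts of hedonic coalition formation [9]. A matching is *individually stable (IS)* if no player would rather be alone or join an unmatched player who accepts him. It is *Nash stable (NS)* if this remains true when the unmatched player's consent is not needed.

Aziz showed that deciding the existence of an IS matching is NP-complete. He also identified two situations in which one exists whatever the rankings are: marriage games, and games with an even number of players who all accept each other. The first rests on the Gale–Shapley algorithm and the second on the existence of a perfect matching. In both, the guarantee depends only on the *acceptability graph* $G$ of mutually acceptable pairs. This suggests our question:

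> Which acceptability graphs guarantee an individually stable matching?

The question arises whenever compatibility is known before preferences are. A housing office may know which students can share a room long before the students form opinions of each other.

Let $\nu$ and $\nu_f$ be the matching number and the fractional matching number of $G$, and put
$$\gamma(G)=2\nu_f-2\nu .$$
We prove that **$G$ guarantees an IS matching if and only if $\gamma(G)=0$** (Corollary 1). The same equation is known to characterize non-emptiness of the core when each edge produces one unit of transferable surplus [11]. Thus single players with arbitrary rankings and no money can be stabilized on exactly the same graphs as arbitrary coalitions with money.

The value of $\gamma$ has a meaning too. Call an unmatched player a *target* if someone would deviate to him. Under the worst rankings, the least number of targets is exactly $\gamma(G)$, and there is a similar formula for Nash stability (Theorems 1 and 4). Already for $\gamma(G)\le1$, deciding whether a given game has an IS matching is NP-complete (Theorem 2).

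We then ask what else can be guaranteed. Throughout, ties between partners are allowed, but nobody is indifferent between a partner and being alone.

- *Size.* On any graph, a game with an IS matching has one that is a maximum matching of $G$ (Theorem 6).
- *Incentives.* If $\gamma(G)=0$, acceptability is public and rankings are strict, then a group strategy-proof mechanism finds a Pareto optimal IS matching of maximum size (Theorem 5).
- *Dynamics.* An IS matching can be reached by deviations from every matching, for all rankings, exactly when no odd cycle can have all its neighbours matched away from it. Checking this is coNP-complete (Theorems 3 and 7).
- *Several partners.* The criterion $\nu=\nu_f$ remains exact when each player's links are subject to a capacity or a matroid constraint (Theorem 8).

## 2 Related literature

Table 1 lists earlier results on individual-based stability in these games. For the core, Abeledo and Isaak [1] proved that the graphs guaranteeing a stable matching are the bipartite graphs. Pápai [21] characterized hedonic games with strict preferences that admit IS or NS partitions through restrictions on the coalitions that may be acceptable. For roommates, specifying only which pairs *may* be acceptable leads back to bipartite graphs, since the players could strike out everything except an odd cycle. We fix the pairs that *are* acceptable. The resulting class is much larger and is not closed under subgraphs. To our knowledge it has not been identified before.

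| Game | Concept | Known result |
|---|---|---|
| Marriage | IS | always exists [3] |
| Marriage | NS | NP-complete [3], also without ties [22] |
| Roommate | IS, NS | NP-complete [3], also for strict mutual lists of length at most 3 [22] |
| Roommate, complete lists | IS, NS | in P; always exists for an even number of players [3] |

*Table 1. Earlier results on the existence of IS and NS matchings.*

Graphs with $\nu=\nu_f$ are studied under the name *stable graphs* in cooperative matching games and network bargaining [8, 11, 17]. A capacitated version appears in [5]. The parameter $\gamma$ is the least number of odd cycles in a basic maximum fractional matching [4, 18]. These works concern numerical values rather than rankings.

Core stability conflicts with maximum size [6] and with strategy-proofness [23], even in marriage games. For marriage games with strict preferences, an IS matching of maximum size follows from Kavitha's matchings that are popular among maximum matchings [16]. The idea of starting from a maximum matching and letting one side trade up comes from house allocation [2], and we use it in Theorems 4 and 5.

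Under strict preferences, deviations by pairs can reach a core stable matching whenever one exists [12, 24]. We show that the analogue for IS fails. Our paths to stability are built from vacancy chains, which were studied for two-sided markets in [7]. IS dynamics in other hedonic games are treated in [10, 14].

## 3 Preliminaries

*Roommate games.* Let $N$ be a set of $n$ players. An *acceptability relation* specifies which other players each player accepts. A *game* on this relation gives each player a weak order over the players he accepts. The game is *strict* if there are no ties. An accepted partner is strictly better than being alone. Any other partner, and any coalition of three or more, is strictly worse. "Prefers" always means "strictly prefers".

The *acceptability graph* $G=(N,E)$ joins two players if each accepts the other, and $m=|E|$. The individually rational (IR) partitions are the matchings of $G$, and *matching* always means a matching of $G$. We write $V(M)$ for the set of players covered by $M$. The other players are *single*. A player $j$ is *courted* if some player whom $j$ does not accept accepts $j$. Let $T$ be the set of courted players.

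*Stability concepts.* Player $i$ has an *NS deviation* to a single $j$ if he prefers $j$ to his present situation. It is an *IS deviation* if also $ij\in E$. We then call $j$ an *NS target* or an *IS target*, respectively. A matching is NS (IS) if it has no NS (IS) target. An NS target that is not an IS target belongs to $T$.

*Contractual Nash stability (CNS)* considers only those NS deviations that do not hurt an abandoned partner. Under our conventions, a matching is CNS if and only if no single accepts another single.

*Matching theory.* A *fractional matching* is a vector $x\in\mathbb R_{\ge0}^E$ whose sum at each vertex is at most 1. Its largest total value is $\nu_f$, and $\nu$ is the largest size of a matching. A player is *essential* if every maximum matching covers him. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. A matching is *near-perfect* if it misses exactly one vertex.

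We use the Gallai–Edmonds theorem [19] in the following form. Let $D$ be the set of inessential players and $A$ the set of their neighbours outside $D$. Then each component of $G[D]$ is factor-critical. Every maximum matching contains a near-perfect matching of each such component and matches the members of $A$ into distinct components of $G[D]$.

Call $U\subseteq N$ a *favourite set* if there is an injection $f:U\to N$ with $f(j)$ adjacent to $j$ for every $j\in U$. In other words, all members of $U$ can simultaneously be somebody's favourite neighbour. For example, $V(M)$ is a favourite set for every matching $M$. The next lemma restates a standard fact.

**Lemma 1.** *The largest favourite set has $2\nu_f$ members.*

*Proof.* Let $B$ be the bipartite graph with two copies $i',i''$ of each player and with edges $i'j''$ and $j'i''$ for each $ij\in E$. Favourite sets correspond to the sets of second copies covered by matchings of $B$. Copying a fractional matching of $G$ gives one of $B$ with twice the value. Averaging the two copies of each edge turns a fractional matching of $B$ into one of $G$ with half the value. Since $B$ is bipartite, $\nu(B)=\nu_f(B)=2\nu_f(G)$. ∎

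Thus, with $U$ ranging over favourite sets, we have $\gamma=\max_U|U|-2\nu$. We define
$$\gamma_{\rm NS}=\max_U|U\cup T|-2\nu .$$
Both numbers can be computed in polynomial time. For the second, delete the second copies of $T$ from $B$ and add $|T|$ to the matching number of what remains; this gives $\max_U|U\cup T|$.

## 4 Negative results

The basic obstruction is that the players may have more favourites than any matching can cover.

**Theorem 1.** *On every acceptability relation there is a strict game in which every matching has at least $\gamma$ IS targets. There is also a strict game in which every matching has at least $\gamma_{\rm NS}$ NS targets.*

*Proof.* Let $U$ be a favourite set with injection $f$. Each player $i$ ranks first the players whom he accepts but who do not accept him. Next he ranks the player $j$ with $f(j)=i$, if there is one. His other neighbours follow.

Consider any matching. A single $j\in U$ is an IS target, because $j$ is the best neighbour of $f(j)$. A single $j\in T$ is an NS target, because a player who courts $j$ prefers him to all neighbours and to being alone. At most $2\nu$ players are matched. Hence there are at least $|U|-2\nu$ IS targets and at least $|U\cup T|-2\nu$ NS targets. Choose $U$ to maximize the relevant quantity. ∎

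Section 5 shows that every game with $\gamma=0$ has an IS matching. The next value of $\gamma$ already makes the existence problem hard. All our reductions start from the following NP-complete problem.

Name: 3SAT.
Instance: Clauses $c_1,\dots,c_q$, each consisting of three distinct literals.
Question: Is there an assignment that satisfies all clauses?

**Theorem 2.** *Deciding whether a roommate game has an IS matching is NP-complete, even if the game is strict, acceptability is mutual, $\gamma(G)\le 1$, and deleting one edge makes $G$ bipartite.*

*Proof.* Membership in NP is clear. The players are:

- $t_0,t_1,t_2$ and $r$;
- a player $h_x$ for each variable $x$;
- players $\ell$ and $a_\ell$ for each literal $\ell$;
- players $c,d_c,d'_c$ for each clause $c$, and an *occurrence* $o_{c,\ell}$ for each $\ell\in c$.

The preference lists are
$$
\begin{aligned}
&t_0: t_1\succ t_2\succ r,\qquad t_1:t_2\succ t_0,\qquad t_2:t_0\succ t_1,\\
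&r: c_1\succ\dots\succ c_q\succ t_0,\\
&a_\ell: h_x\succ \ell\qquad\text{for }\ell\in\{x,\bar x\},\\
&o_{c,\ell}: d_c\succ d'_c\succ \ell\succ c .
\end{aligned}
$$
Every other player accepts exactly those who list him, in any strict order.

Let $L$ consist of $r$, the players $a_\ell$ and the occurrences. After deleting $t_1t_2$, the graph is bipartite with one side $L\cup\{t_1,t_2\}$. Every edge meets $L$ or lies in the triangle $t_0t_1t_2$, so $\nu_f\le|L|+3/2$.

Take any assignment and select one literal from each clause. Form a matching as follows:

- Take $rt_0$ and $t_1t_2$.
- Match $a_\ell$ with $\ell$ if $\ell$ is true, and with its $h_x$ otherwise.
- In each clause $c$, match the selected occurrence with $c$ and the other two with $d_c$ and $d'_c$.

This matching has $|L|+1$ edges, so $\gamma\le1$. Its singles are the false literals. Suppose all selected literals are true. Then every neighbour of a false literal has a partner whom he prefers to that literal. Hence a satisfiable formula yields an IS matching.

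Conversely, let $M$ be IS. Each $t_k$ is somebody's first choice and so is matched. This forces $rt_0\in M$. Since $r$ prefers every clause player to $t_0$, each clause player $c$ is matched to some $o_{c,\ell}$. Call this literal $\ell$ selected. The occurrence $o_{c,\ell}$ has its last choice, so $d_c$, $d'_c$ and $\ell$ are all matched.

In particular, $d_c$ and $d'_c$ take the other two occurrences of $c$. This holds for every clause, so no occurrence is matched to a literal. A selected literal $\ell$ is therefore matched to $a_\ell$. Then the corresponding $h_x$ must be matched, necessarily to $a_{\bar\ell}$. So $\bar\ell$ is not selected, and the selected literals extend to a satisfying assignment. ∎

Next we consider whether the players can find an IS matching themselves. Call an odd cycle $C$ of $G$ a *trap* if $G-V(C)$ has a matching that covers every neighbour of $C$ outside $C$. The cycle may have chords.

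**Proposition 1.** *If $G$ has a trap, then there are a strict game on $G$ and a matching from which no sequence of IS deviations reaches an IS matching.*

*Proof.* Let $P$ be a matching witnessing that $C$ is a trap. Partners in $P$ rank each other first, and each player on $C$ ranks his successor on $C$ first. Start from $P$. Its pairs never break up, so the players on $C$ can only be matched to each other. One of them is therefore always single, and his predecessor has an IS deviation to him. ∎

For example, attach a path on three new vertices, by one of its ends, to a vertex of a triangle. The graph has a perfect matching, which is IS for all rankings. Yet the triangle is a trap, so this IS matching can be unreachable.

**Theorem 3.** *Deciding whether a graph has a trap is NP-complete, even for graphs with $\gamma=0$.*

*Proof.* A cycle and a matching form a certificate. For hardness, take vertices $h_0,\dots,h_q$ and the edge $h_qh_0$. For each literal of $c_j$, add an occurrence vertex adjacent to $h_{j-1}$ and $h_j$. Two occurrences *conflict* if they belong to the same clause or represent complementary literals. For each conflicting pair $o,o'$, add a path $o,p,z,p',o'$ with three new inner vertices, and attach a new leaf to $z$. We call $p$ a *port* of $o$ and $p'$ a port of $o'$. Every occurrence has a port.

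Match each $z$ with its leaf, each occurrence with one of its ports, and $h_0$ with $h_q$. The vertices $z$, the occurrences and $h_0$ form a vertex cover of the same size as this matching. Hence $\nu=\nu_f$.

Suppose the formula is satisfiable, and choose a true occurrence in each clause. Together with $h_0,\dots,h_q$, these form a cycle $C$ of length $2q+1$. Its outside neighbours are the unchosen occurrences and the ports of the chosen ones. Match each unchosen occurrence with one of its own ports. Match each port of a chosen occurrence with the adjacent $z$. No $z$ is used twice, since no two chosen occurrences conflict. So $C$ is a trap.

Conversely, let $C$ be a trap. It contains no $z$, since the leaf of $z$ could not be covered. It therefore contains no port. The graph on the $h_j$ and the occurrences is bipartite once $h_qh_0$ is removed. So $C$ uses this edge, and it passes through exactly one occurrence of each clause. If two of these conflicted, their ports $p,p'$ would both need the same partner $z$. Hence they extend to a satisfying assignment. ∎

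For matchings that are both CNS and IR, the rankings play no role, so guaranteeing one is the same as deciding whether one exists. The complexity of finding such a matching was left open in [3].

**Proposition 2.** *Deciding whether a game has a partition that is CNS and IR is NP-complete, even for strict marriage games.*

*Proof.* Membership in NP is clear. For each variable $x$, a man $h_x$ is mutually acceptable with two women $x$ and $\bar x$. For each clause $c$, the three men $o_{c,\ell}$ with $\ell\in c$ are mutually acceptable with two women $d_c,d'_c$. In addition, $o_{c,\ell}$ accepts $\ell$, who does not accept him.

In a CNS matching, each clause has a single man $o_{c,\ell}$, and his literal $\ell$ must be matched. Complementary literals cannot both be matched, so the formula is satisfiable.

Conversely, take a satisfying assignment and match each $h_x$ with its true literal. In each clause, leave one man with a true literal single and match the other two. Then no single accepts another single. ∎

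## 5 Positive results

We first show that the counting obstruction of Theorem 1 describes the worst case exactly.

**Theorem 4.** *Every roommate game has a maximum matching with at most $\gamma$ IS targets and at most $\gamma_{\rm NS}$ NS targets, in which at most half of the neighbours of any single have an IS deviation to him. Such a matching can be computed in polynomial time.*

*Proof.* Let $D$ and $A$ be as in the Gallai–Edmonds theorem. In this proof, "component" means a component of $G[D]$.

*Step 1: a default matching for each component.* Fix a component $K$. Consider all pairs $(P,u)$, where $P$ is a near-perfect matching of $K$ and $u\in K$ is a neighbour of the vertex missed by $P$. Moving $u$ to that vertex gives another such pair $(P',u)$. Repeating the operation returns to $(P,u)$. At most one of these two moves benefits $u$, so at most half of all pairs describe a beneficial move.

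It follows that some near-perfect matching $M_K$ of $K$, missing a vertex $r_K$, has the following property: at most half of the neighbours of $r_K$ in $K$ prefer $r_K$ to their partners. To find it, compute for each $v\in K$ a minimum-weight perfect matching of $K-v$. Here the weight of an edge is the number of its ends that are adjacent to $v$ and prefer $v$ to the other end.

*Step 2: satisfying $A$.* Take a maximum matching $M$. Call a component *free* if none of its vertices is matched into $A$. On each free component $K$, replace $M$ by $M_K$. The singles are now the vertices $r_K$ of the free components.

Suppose some $a\in A$ has an IS deviation to a single $r_K$, and let $K'$ be the component of his partner. Match $a$ with $r_K$, and use $M_{K'}$ on the now free component $K'$. The matching is still maximum. Player $a$ has improved, and the other members of $A$ keep their partners. So after at most $m$ repetitions, no member of $A$ has an IS deviation.

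*Step 3: counting targets.* All neighbours of a single $r_K$ lie in $K\cup A$, so every IS deviation to $r_K$ now comes from $K$. By Step 1, at most half of his neighbours have one. If $|K|=1$, then $r_K$ is not an IS target.

Let $U$ be the union of $V(M)$ and all free components with more than one vertex. We claim that $U$ is a favourite set. For such a component $K$, add up one perfect matching of $K-v$ for each $v\in K$, and divide by $|K|-1$. The result is a fractional matching of $K$ of value $|K|/2$. By Lemma 1, the whole of $K$ is a favourite set within $K$. The remaining members of $U$ are matched in pairs by $M$, and we map each to his partner. This proves the claim.

All IS targets lie in $U\setminus V(M)$, and all NS targets lie in $(U\cup T)\setminus V(M)$. Since $|V(M)|=2\nu$, these sets have at most $\gamma$ and $\gamma_{\rm NS}$ members, respectively. ∎

In particular, if $G$ has maximum degree $\Delta$, some maximum matching admits at most $\gamma\lfloor\Delta/2\rfloor$ IS deviations. This is tight for even $\Delta=2k\ge2$. On $K_{2k+1}$, let player $i$ rank the others as $i+1\succ i+2\succ\dots\succ i-1$ modulo $2k+1$, and fix a single $v$ of any matching. One member of every pair, and every other single, has an IS deviation to $v$. This gives at least $k$ deviations, and we can take $\gamma$ disjoint copies.

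We can now answer our question. The *cooperative matching game* on $G$ gives each coalition $S$ the value $\nu(G[S])$. Its core is non-empty if and only if $\nu=\nu_f$ [11].

**Corollary 1.** *For an acceptability relation with graph $G$, the following are equivalent.*

1. *Every strict game on it has an IS matching.*
2. *Every game on it has an IS matching of size $\nu$.*
3. *$\nu(G)=\nu_f(G)$.*
4. *The cooperative matching game on $G$ has a non-empty core.*

*Every game on the relation has an NS matching if and only if these conditions hold and every courted player is essential. Both guarantees can be checked in polynomial time.*

*Proof.* Theorem 1 gives (1)⇒(3), Theorem 4 gives (3)⇒(2), and (2)⇒(1) is trivial. The equivalence with (4) is the result just quoted.

If $\gamma=0$ and all courted players are essential, then a maximum IS matching covers $T$ and so is NS. Conversely, suppose that NS is guaranteed. Then $\gamma_{\rm NS}=0$ by Theorem 1, and hence $\gamma=0$. For each maximum matching $M$, the favourite set $V(M)$ satisfies $|V(M)\cup T|\le2\nu$. Thus $T\subseteq V(M)$. ∎

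On these graphs an IS matching can also be found without the Gallai–Edmonds decomposition. A mechanism is *group strategy-proof* if no set of players can misreport so that none of them loses and one of them gains.

**Theorem 5.** *Let $\gamma(G)=0$.*

1. *In any game on $G$, every sequence of IS deviations that starts from a maximum matching has at most $m$ steps.*
2. *Suppose the acceptability relation is fixed and the players report strict rankings. Then a group strategy-proof polynomial-time mechanism always returns a maximum matching that is IS and Pareto optimal.*

*Proof.* We use the known fact that no two inessential players are adjacent when $\gamma=0$ (see [8]). Indeed, suppose maximum matchings $M$ and $M'$ miss the two ends of an edge $e$, one each. Then, with $\chi$ denoting incidence vectors, $(\chi_M+\chi_{M'}+\chi_e)/2$ is a fractional matching of value $\nu+\frac12$.

An IS deviation from a maximum matching produces another maximum matching. So the joined player and the abandoned player are both inessential, and the deviator is essential. Essential players therefore change partners only through their own improvements. Each edge is formed at most once, which proves (1).

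For (2), fix an order of the players with the essential players first. Apply serial dictatorship to the set of maximum matchings: each player in turn keeps those remaining matchings that are best for him. This takes polynomially many matching computations and leaves one matching $M$.

An IS deviation from $M$ would give a maximum matching that improves one essential player and leaves the other essential players unchanged. This is impossible by the choice of $M$. A matching that Pareto dominates $M$ covers $V(M)$ and so is maximum, which is again impossible.

Finally, suppose a joint misreport changes the outcome. The first player whose outcome changes faces the same options in both runs. He must therefore have misreported, and he is strictly worse off. ∎

Maximum size is compatible with individual stability on every graph, because one can augment a matching without creating any deviation.

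**Theorem 6.** *Let $M$ be a matching in a roommate game with $|M|<\nu$. In polynomial time one can find a matching $M'$ with $|M'|=|M|+1$ and $V(M')\supseteq V(M)$ such that every IS deviation available at $M'$ is also available at $M$. In particular, a game with an IS matching of size $k$ has one of every size from $k$ to $\nu$.*

*Proof.* If two singles are adjacent, match them. Nobody is worse off and nobody becomes single, so no deviation is created.

Otherwise, compute a shortest augmenting path $s,v_1,\dots,v_{2p},s'$, which can be done in polynomial time [20]. Here $p\ge1$ and $v_1v_2,v_3v_4,\ldots\in M$. If $v_1$ prefers to $s$ some single neighbour other than $s'$, replace $s$ by that neighbour. Do the same for $v_{2p}$ and $s'$, and repeat while possible. Each replacement improves one end and leaves the other unchanged, so there are at most $2n$ of them. Let $M'$ be the result of augmenting along the final path.

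Let $r$ be single in $M'$. Then $r$ is single in $M$ and differs from $s$ and $s'$. Consider a neighbour $i$ of $r$. Since no two singles of $M$ are adjacent, $i\notin\{s,s'\}$.

- If $i$ is not on the path, his partner is unchanged.
- If $i\in\{v_1,v_{2p}\}$, he does not prefer $r$ to his new partner, by the choice of the ends.
- The case $i=v_l$ with $1<l<2p$ cannot occur. For even $l$, the path $s,v_1,\dots,v_l,r$ would be a shorter augmenting path. For odd $l$, so would $r,v_l,\dots,v_{2p},s'$.

Thus no new deviation to $r$ appears. ∎

The analogue for NS is false. Take the path $s,a,b,s'$ and a player $z$ who accepts nobody, with rankings $a:b\succ z\succ s$ and $b:a\succ s'$. Then $\{ab\}$ is NS, but the only maximum matching is not.

Theorem 6 lets us extend Aziz's algorithm for complete lists to every graph with a near-perfect matching, and further.

**Corollary 2.** *With $d=n-2\nu$, the existence of an IS matching can be decided in time $n^{d+O(1)}$.*

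*Proof.* By Theorem 6 it suffices to consider maximum matchings. Try every independent set $S$ of $d$ players as the set of singles. Keep an edge of $G-S$ if neither end prefers a neighbour in $S$ to the other end. Then test whether the remaining graph has a perfect matching. ∎

Next we prove that traps are the only obstacle to reaching stability.

**Theorem 7.** *If $G$ has no trap, then in every game on $G$ and from every matching, some sequence of $O(nm^2)$ IS deviations reaches an IS matching.*

*Proof.* Let $M$ be a matching that is not IS. It suffices to reduce the number of IS targets with $O(m^2)$ deviations. If two singles are adjacent, one joins the other. This removes two targets and creates none. So assume that no two singles are adjacent.

Pick a target $s_0$. Let $S$ be the set of the other singles and $Q$ the set of their neighbours. We construct matchings $M_0=M,M_1,\dots$, where the singles of $M_k$ are $S\cup\{s_k\}$, as follows.

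- If $s_k\in Q$, he joins a best neighbour in $S$, and we stop.
- If $s_k\notin Q$ and $s_k$ is not a target, we stop.
- Otherwise, in step $k+1$, some player $u_{k+1}$ deviates to $s_k$. Since $s_k\notin Q$, this player was matched. Let $s_{k+1}$ be his abandoned partner.

Suppose the process stops. Then every target lies in $S$. The only member of $Q$ who can have been abandoned is the last $s_k$, and he now has a best neighbour in $S$. Every other member of $Q$ is at least as well off as in $M$. So no member of $S$ has become a target, and the number of targets has fallen.

It remains to bound the number of steps. Call step $k$ *ordinary* if $u_k\notin Q$ and $s_k\notin Q$. Until the last step, members of $Q$ only improve, so they deviate at most $2m$ times in these steps. Only the last step can have $s_k\in Q$. It therefore suffices to show that a run of consecutive ordinary steps $a+1,\dots,b$ has length at most $m$.

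The set $Z=\{s_a,\dots,s_b,u_{a+1},\dots,u_b\}$ is disjoint from $Q$. Every edge added or removed during the run lies inside $Z$. Suppose that $u_k=s_l$ for some $a<k\le b$ and $a\le l\le b$. Then $s_{k-1}$ and $s_l$ are adjacent. They are the only two vertices of degree one in the symmetric difference of $M_{k-1}$ and $M_l$. They are therefore joined by an alternating path inside $Z$, which starts with an edge of $M_l$ and ends with an edge of $M_{k-1}$. Together with the edge $s_{k-1}s_l$, this path forms an odd cycle $C$.

The matching $M_{k-1}$ pairs the vertices of $C$ other than the single $s_{k-1}$ among themselves. Its remaining edges cover every player outside $V(C)\cup S$. No neighbour of $C$ lies in $S$, because $Z\cap Q=\emptyset$. Thus $C$ is a trap, a contradiction.

Hence no deviator of the run is joined or abandoned during the run. Each of them only improves, so the edges $u_ks_{k-1}$ are distinct and the run has at most $m$ steps. ∎

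Every matching can be reached from the partition into singletons by IS deviations. So Proposition 1 and Theorem 7 show that uniformly random IS deviations, started from singletons, converge with probability one in every game on $G$ if and only if $G$ has no trap. Trap-free graphs include bipartite graphs, complete graphs of even order, and any graph obtained by attaching a new leaf to every vertex of another graph.

| Guarantee for all rankings | Exact condition | Checking it |
|---|---|---|
| A core stable matching | $G$ is bipartite [1] | in P |
| An IS matching | $\nu=\nu_f$ | in P (Cor. 1) |
| An NS matching | $\nu=\nu_f$ and all courted players are essential | in P (Cor. 1) |
| A CNS and IR partition | in some matching no single accepts another single | NP-complete (Prop. 2) |
| A path to IS from every matching | $G$ has no trap (Prop. 1, Th. 7) | coNP-complete (Th. 3) |

*Table 2. What the acceptability relation guarantees.*

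Finally, we allow players to have several partners. Each player $i$ has a matroid on his incident edges in $G$ and a weak order on these edges. A capacity corresponds to a uniform matroid. For $M\subseteq E$, let $M_i$ be the set of edges of $M$ at $i$. We call $M$ a *network* if every $M_i$ is independent. An edge $e\notin M$ is *open* at its end $j$ if $M_j+e$ is independent.

Player $i$ has an IS deviation along $e=ij$ if $e$ is open at $j$ and one of the following holds:

- $e$ is also open at $i$;
- $M_i+e-e'$ is independent for some $e'\in M_i$ that $i$ ranks below $e$.

In the second case $i$ drops $e'$. Now let $\nu$ be the largest size of a network. Let $\nu_f$ be the largest total value of a vector in $\mathbb R^E$ whose restriction to each player's edges lies in the convex hull of his independent sets. With all capacities equal to one, these are our earlier definitions.

**Theorem 8.** *Fix a graph and a matroid at each player. An IS network exists for all rankings if and only if $\nu=\nu_f$. In that case there is always one of size $\nu$.*

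*Proof.* Suppose $\nu<\nu_f$. Replace each edge by two opposite arcs. For a set $F$ of arcs, let $F_i^+$ and $F_i^-$ be the edges underlying its arcs that leave and enter $i$. Independence of all $F_i^+$ defines one matroid on the arcs, and independence of all $F_i^-$ defines another.

Copying an optimal fractional vector to both arcs of each edge gives a point of value $2\nu_f$ in both independence polytopes. By Edmonds' theorem [13], the intersection of two such polytopes is the convex hull of the common independent sets. So some common independent set $F$ has $|F|\ge2\nu_f$. Let each player $i$ rank the edges of $F_i^+$ above all others.

For any network $M$ we have $\sum_j|M_j|\le2\nu<\sum_j|F_j^-|$. Hence $|M_j|<|F_j^-|$ for some $j$. By the exchange axiom, some $e=ij\in F_j^-\setminus M$ is open at $j$. Note that $e\in F_i^+$. If $e$ is open at $i$, then $i$ has a deviation. Otherwise $M_i+e$ contains a unique circuit. This circuit is not contained in the independent set $F_i^+$, so it has an edge $e'\notin F_i^+$. Then $i$ can replace $e'$ by the better edge $e$. Thus no network is IS.

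Now suppose $\nu=\nu_f$. Say that $i$ *owns* the edge $ij$ if it is open at $j$ in some maximum network. No edge $e$ is owned by both ends. Otherwise the two maximum networks $M$ and $M'$ witnessing this would give the feasible vector $(\chi_M+\chi_{M'}+\chi_e)/2$, of value $\nu+\frac12$.

Let the cost of an owned edge be the number of edges that its owner prefers to it. Other edges have cost zero. Choose a maximum network $M$ of least total cost. Since $M$ is maximum, a deviation by $i$ must replace some $e'=ik$ by a better edge $e=ij$, giving another maximum network. The edge $e$ is open at $j$ before the deviation, and $e'$ is open at $k$ after it. So $i$ owns both edges and the cost decreases, a contradiction. Hence $M$ is IS. ∎

If $G$ is bipartite, Edmonds' theorem applied to its two sides gives $\nu=\nu_f$. So every two-sided market with matroid constraints, including hospitals/residents with ties, has an IS outcome of maximum size.

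## 6 Conclusions

We determined which acceptability relations guarantee individual-based stability in roommate games (Table 2). For IS, the answer is the equation $\nu=\nu_f$ known from matching with transferable utility. When it fails, $2\nu_f-2\nu$ is the exact worst-case number of unmatched players who attract a deviation.

Two contrasts stand out. Deciding whether one given game has an IS matching is NP-complete, while deciding whether all games on its graph have one takes polynomial time. Deciding whether the players can always reach such a matching by their own moves is hard again.

Several questions remain. We do not know whether the exact formula of Theorems 1 and 4 has an analogue under matroid constraints. Corollary 2 leaves open whether the existence of an IS matching is fixed-parameter tractable in $n-2\nu$. It would also be interesting to know which families of acceptable coalitions guarantee individual stability when a room may hold three or more players.
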